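\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Achievable Performance in Finite Product-Form Networks:\\
A Shortest-Vector Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sanders, Borst and van Leeuwaarden that
describes the achievable targets of a finite product-form network with unrestricted
parameters. The target defines a norm, the logarithms of the steady-state
distributions form a closed set, and a shortest vector in that set achieves the
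target. The proof uses no duality, convexity, growth estimate or rank condition.
We also give a self-contained proof of their second theorem, on the almost sure
convergence of an online algorithm for an achievable target. It assumes vanishing,
non-summable step sizes and sufficiently long observation periods, in a form
weaker than the original conditions.
\end{abstract}

\section{Introduction}

Queueing networks, loss networks and random-access networks often have a
steady-state distribution of product form \cite{Kelly}. An operator who tunes some
of the transition rates thereby moves certain steady-state averages, such as mean
queue lengths or throughputs. It is natural to ask which values these averages can
take, and how to find rates that produce a prescribed value.

Sanders, Borst and van Leeuwaarden \cite{SBL} answered both questions for finite
state spaces and unrestricted parameters. Their main theorem says that the averages
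under \emph{any} strictly positive distribution can be reproduced by finite
parameters. They prove it through an entropy maximization problem and its Lagrange
dual, following the work of Jiang and Walrand \cite{JW} on CSMA networks. Their
second theorem says that, with suitable step sizes and observation periods, an
online algorithm finds such parameters.

In this paper we deduce the main theorem from one observation. The negative
log-likelihood, whose critical points achieve the target, is a \emph{norm} of the
vector of log-probabilities. These vectors form a closed set, so one of them is
shortest. The whole proof is one paragraph.

In related work, the same statement appears in statistics as Birch's theorem
\cite{Birch}, and as the finite case of the mean-value parametrization of
exponential families \cite[Ch.~3]{Brown}. The simplest earlier proofs that we know
also optimize a likelihood, and they obtain an optimizer by analyzing its behavior
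at infinity. This is done either in parameter space, as in
\cite[Prop.~19]{Dymetman}, or in the space of logarithms, following Haberman
\cite{Haberman}. Haberman's argument is the closest to ours. The choice of that
space, the objective function and the first-order condition are all classical.
Our contribution is to read the objective as a norm, which makes the analysis at
infinity unnecessary.

For the algorithm, the proof in \cite{SBL} splits the measurement error into bias
and noise, and relies on a large deviations bound and on martingale arguments from
\cite{SBLonline}. We need only a second-moment bound, followed by a deterministic
argument. The tools in this part are standard. Jiang, Shah, Shin and Walrand
\cite{JSSW} already avoided the martingale argument for CSMA networks with a
particular schedule. Our deterministic step is the quasi-Fej\'er argument for
iterations with summable errors, for which see \cite{CP,AFM}.

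The paper has two parts. In the first, we give the model in \S\ref{sec:model}, state
the main theorem in \S\ref{sec:statement} and illustrate it in \S\ref{sec:example}.
The proof is in \S\ref{sec:proof}, together with a comparison to earlier proofs.
In the second part, we recall the algorithm in \S\ref{sec:description}, state
conditions for convergence in \S\ref{sec:conditions} and prove them sufficient in
\S\ref{sec:convergence}. No proof below relies on a result from the cited works.

\section{Achievable region}

Vectors are columns, $\one$ is the all-ones vector, and $\exp$ and $\ln$ act on each
coordinate. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
$\|\cdot\|_\infty$ for the maximum norm.

\subsection{Model description}\label{sec:model}

Let $\Omega$ be a finite set of $N\ge2$ states. For each parameter vector
$r\in\R^d$, let $Q(r)$ be the generator of an irreducible Markov process on
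$\Omega$. Each nonzero transition rate is either a positive constant or a positive
constant times $e^{r_i}$ for some $i$. The steady-state distribution is assumed to be
\begin{equation}\label{eq:pi}
\pi(r)=\frac{\exp(Ar+b)}{Z(r)},\qquad Z(r)=\one\T\exp(Ar+b),
\end{equation}
for some $A\in\R^{N\times d}$ and $b\in\R^N$. This covers the setting and the
examples of \cite{SBL}. Reversibility, which is assumed there, will not be needed.
Until \S\ref{sec:algorithm} we use only formula \eqref{eq:pi}.

\subsection{Achievable aggregate probabilities}\label{sec:statement}

A target $\gamma\in\R^d$ is \emph{achievable} if $A\T\pi(r)=\gamma$ for some
$r\in\R^d$. Put
\[
\mathcal{A}=\bigl\{A\T\alpha \bigm| \alpha\in(0,1)^N,\ \one\T\alpha=1\bigr\}.
\]

\begin{theorem}[{\cite[Thm.~1]{SBL}}]\label{thm:main}
Let $A\in\R^{N\times d}$ and $b\in\R^N$ be arbitrary, and define $\pi$ by
\eqref{eq:pi}. Then every $\gamma\in\mathcal{A}$ is achievable. Moreover, for every
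affine map $B$ on $\R^d$ and every $\gamma'\in B(\mathcal{A})$, there is an
$\ropt\in\R^d$ with $B(A\T\pi(\ropt))=\gamma'$.
\end{theorem}

Conversely, every achievable target lies in $\mathcal{A}$: take $\alpha=\pi(r)$.

The theorem also covers the usual statistical formulation, in which $\gamma$ lies in
the relative interior of the convex hull of the rows of $A$. For small
$\varepsilon>0$, such a point can be written as
$(1-\varepsilon)\gamma_1+\varepsilon A\T\one/N$ with $\gamma_1$ in the hull. This
gives every row a positive weight, so $\gamma\in\mathcal{A}$.

\subsection{Example}\label{sec:example}

Take a closed Jackson network with $d\ge2$ queues, $K\ge1$ customers and service
rates $e^{r_i}$, as in \cite{SBL}. A state $x$ lists the queue lengths, and
$A_{x,i}=-x_i$. Given positive numbers $\ell_1,\dots,\ell_d$ with sum $K$, let
$\alpha$ be the multinomial distribution with $K$ trials and probabilities
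$\ell_i/K$. Then $A\T\alpha=-\ell$, so Theorem~\ref{thm:main} provides service rates
under which the mean queue lengths are $\ell_1,\dots,\ell_d$.

Here $\pi(r+t\one)=\pi(r)$ for all $t\in\R$, and $\mathcal{A}$ has empty interior in
$\R^d$. A proof of the full theorem must therefore allow for solutions that are not
unique, and for an objective that is constant along some lines.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Write $\gamma=A\T\alpha$ with $\alpha\in(0,1)^N$ and $\one\T\alpha=1$. The weights
are positive, so $\|s\|_\alpha=\sum_x\alpha_x|s_x|$ is a norm on $\R^N$. Logarithms
of probabilities are nonpositive, so
\begin{equation}\label{eq:norm}
\|\ln\pi(r)\|_\alpha=-\alpha\T\ln\pi(r)=\ln Z(r)-\alpha\T(Ar+b).
\end{equation}
The set of all vectors $\ln\pi(r)$ is
\[
\bigl\{Ar+b+t\one \bigm| r\in\R^d,\ t\in\R\bigr\}
\;\cap\;\bigl\{s \bigm| \one\T\exp(s)=1\bigr\},
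\]
because the second condition says exactly that $t=-\ln Z(r)$. This set is closed,
being the intersection of an affine subspace and a level set of a continuous
function. Like any nonempty closed set in a finite-dimensional normed space, it
contains a vector of least norm, say $\ln\pi(\ropt)$. Thus $\ropt$ minimizes
\eqref{eq:norm} over $\R^d$, and the gradient $A\T\pi(r)-A\T\alpha$ of the right-hand
side vanishes at $\ropt$. This is the first claim, and applying $B$ to
$A\T\pi(\ropt)=\gamma$ gives the second.
\end{proof}

The existence of a shortest vector is just the compactness of closed balls. To show
what is saved, we list the steps that earlier proofs take at this point.

\begin{itemize}
\item The duality proof \cite{SBL,JW} introduces a constrained entropy problem,
excludes maximizers on the boundary of the simplex, invokes Slater's theorem and
computes the dual.

\item The proof in parameter space \cite[Prop.~19]{Dymetman} places a ball around
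$\gamma$ inside the convex hull and derives a lower bound on the objective that is
linear in $\|r\|$. To obtain Theorem~\ref{thm:main} in full, one must also remove
the degenerate directions seen in \S\ref{sec:example}, and show that positive
weights give a relative interior point.

\item Haberman's argument \cite{Haberman}, also presented in
\cite[Thm.~2.2]{Friedlander}, uses the unnormalized Poisson model and the objective
$\sum_x(\alpha_xs_x-e^{s_x})$. One checks that each summand is bounded above and
tends to $-\infty$ at both ends, and deduces that the superlevel sets are bounded.
The normalization is then recovered from an additional first-order condition. This
proof is already short. Ours dispenses with its auxiliary model, its analysis of
the summands and its last step.

\item One can maximize the likelihood over the closure of the model in the simplex
\cite[\S4.2.3]{Lauritzen}. It then remains to show that the maximizer has full
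support and belongs to the model itself.
\end{itemize}

A different minimum-norm description, for integer data, is given in \cite{AKRS}.
There the norm is Euclidean and the target determines a torus orbit, whose
closedness is decided by the Hilbert--Mumford criterion. In \eqref{eq:norm} the
target enters only through the norm, and the set is closed by inspection.

\section{Algorithm}\label{sec:algorithm}

We now fix a target $\gamma=A\T\alpha\in\mathcal{A}$ and turn to the second theorem
of \cite{SBL}.

\subsection{Description}\label{sec:description}

Choose deterministic step sizes $a_n>0$, times $0=t_0<t_1<\cdots$ and initial
parameters $R^{[0]}\in\R^d$. Put $f_n=1/(t_n-t_{n-1})$. During $[t_{n-1},t_n]$ the
network continues from its current state with generator $Q(R^{[n-1]})$. Let
$\hat\Pi^{[n]}_x$ be the fraction of that period spent in state $x$. At time $t_n$
the parameters become
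\begin{equation}\label{eq:algorithm}
R^{[n]}=R^{[n-1]}-a_n\bigl(A\T\hat\Pi^{[n]}-\gamma\bigr).
\end{equation}

\subsection{Conditions for convergence}\label{sec:conditions}

Let $M=\max_{x,i}|A_{x,i}|$ and $m=\max_x\sum_i|A_{x,i}|$, and define
\[
c=2M(1+2m),\qquad S_n=\sum_{k=1}^n a_k,\qquad
\delta_n=\min\Bigl\{1,\sqrt{f_n e^{cS_n}}\Bigr\}.
\]

\begin{theorem}\label{thm:convergence}
In the model of \S\ref{sec:model}, let $\gamma\in\mathcal{A}$ and suppose that
\begin{equation}\label{eq:conditions}
a_n\to0,\qquad \sum_n a_n=\infty,\qquad \sum_n a_n\delta_n<\infty.
\end{equation}
Then, with probability one, the sequence \eqref{eq:algorithm} converges to the
solution of $A\T\pi(r)=\gamma$ that is nearest to $R^{[0]}$ in the Euclidean norm.
\end{theorem}

In \cite{SBL} the solution is treated as unique, and in that case the conclusion is
the same as theirs. Our wording also covers networks like that of
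\S\ref{sec:example}. The next proposition, proved in Appendix~A, relates the
hypotheses.

\begin{proposition}\label{prop:schedules}
Conditions \eqref{eq:conditions} hold in each of the following cases.
\begin{itemize}
\item[\textnormal{(a)}] $\sum_n a_n=\infty$, $\sum_n a_n^2<\infty$, and for some
sequence $e_n\ge0$ and some constants $c_2,c_3>0$ and $c_4\ge c$,
\[
\sum_n a_nS_{n-1}\Bigl[e_n+\exp\Bigl(c_2S_n
-c_3\frac{e_n^2}{f_n}\exp(-c_4S_n)\Bigr)\Bigr]<\infty.
\]
\item[\textnormal{(b)}] $a_n=1/(n\ln(n+1))$ and $f_n\le n^{-\beta}$ for some $\beta>0$.
\item[\textnormal{(c)}] $a_n=1/n$ and $f_n\le n^{-\beta}$ for some $\beta>c$.
\end{itemize}
\end{proposition}

The hypothesis of \cite[Thm.~2]{SBL} is (a) for \emph{all} positive $c_2,c_3,c_4$,
so Theorem~\ref{thm:convergence} contains that result. Cases (b) and (c) include the
two schedules proposed in \cite{SBL}, the first of which requires $\beta>1$ there.

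\subsection{Convergence proof}\label{sec:convergence}

With $g(r)=A\T\pi(r)-\gamma$, the update \eqref{eq:algorithm} reads
\[
R^{[n]}=R^{[n-1]}-a_n g(R^{[n-1]})-W^{[n]},\qquad
W^{[n]}=a_nA\T\bigl(\hat\Pi^{[n]}-\pi(R^{[n-1]})\bigr).
\]
We first show that the errors $W^{[n]}$ are absolutely summable, and then work on a
single sample path.

\subsubsection*{1) Measurement error}

We use the following estimate, which is proved in Appendix~B.

\begin{lemma}\label{lem:moment}
Let $Q$ be an irreducible generator on $\Omega$ with steady-state distribution
$\pi$, and let $\phi=\min\{\pi_yQ_{y,z}\mid Q_{y,z}>0\}$. From any initial state,
the fraction $\hat\Pi_x$ of the period $[0,T]$ spent in $x$ satisfies
\[
\E\bigl[(\hat\Pi_x-\pi_x)^2\bigr]\le\frac{4N^2}{\phi T}.
\]
\end{lemma}

Since $|(Ar)_x|\le m\|r\|_\infty$, formula \eqref{eq:pi} gives
$\pi_x(r)\ge\pi_x(0)e^{-2m\|r\|_\infty}$. Every positive rate of $Q(r)$ is at least
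a fixed positive multiple of $e^{-\|r\|_\infty}$. Moreover, each coordinate of
$A\T(\hat\Pi^{[n]}-\alpha)$ is at most $2M$ in absolute value, so
$\|R^{[n-1]}\|_\infty\le\|R^{[0]}\|_\infty+2MS_n$. Hence the generator
$Q(R^{[n-1]})$ has $1/\phi\le Ce^{cS_n}$, where $C$ is deterministic and independent
of $n$.

Apply Lemma~\ref{lem:moment} with $T=1/f_n$, conditionally on the history up to
$t_{n-1}$. By the Cauchy--Schwarz inequality, and because two probabilities differ
by at most one,
\[
\E\bigl|\hat\Pi^{[n]}_x-\pi_x(R^{[n-1]})\bigr|
\le\min\Bigl\{1,\,2N\sqrt{Cf_ne^{cS_n}}\Bigr\}=O(\delta_n).
\]
By \eqref{eq:conditions}, the series $\sum_n\|W^{[n]}\|$ has finite expectation, so
it is finite with probability one.

\subsubsection*{2) Convergence on a sample path}

Fix a path on which $\sum_n\|W^{[n]}\|<\infty$. Let $r^*$ be any zero of $g$; one
exists by Theorem~\ref{thm:main}. Put $p(r)=\pi(r)-\pi(r^*)$, so that
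$g(r)=A\T p(r)$ and $\one\T p(r)=0$. The vectors $A(r-r^*)$ and
$\ln\pi(r)-\ln\pi(r^*)$ differ by a multiple of $\one$, and the logarithm has slope
at least one on $(0,1]$. Therefore
\begin{equation}\label{eq:monotone}
(r-r^*)\T g(r)=\bigl(\ln\pi(r)-\ln\pi(r^*)\bigr)\T p(r)\ge\|p(r)\|^2.
\end{equation}
If $a>0$ and $a\|A\|^2\le1$, expanding the square gives
\[
\|r-ag(r)-r^*\|^2\le\|r-r^*\|^2-a\|p(r)\|^2.
\]
For all large $n$, the distances $D_n=\|R^{[n]}-r^*\|$ thus satisfy
\begin{align}
D_n&\le D_{n-1}+\|W^{[n]}\|,\label{eq:first}\\
D_n^2&\le D_{n-1}^2-a_n\|p(R^{[n-1]})\|^2
+2D_{n-1}\|W^{[n]}\|+\|W^{[n]}\|^2.\label{eq:second}
\end{align}

By \eqref{eq:first}, $D_n+\sum_{k>n}\|W^{[k]}\|$ is eventually nonincreasing. So
$D_n$ converges, and the iterates are bounded. Summing \eqref{eq:second} now gives
$\sum_n a_n\|p(R^{[n-1]})\|^2<\infty$. Since $\sum_n a_n=\infty$, some subsequence
of the iterates converges to a point $r'$ with $p(r')=0$, and hence $g(r')=0$. The
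zero $r^*$ was arbitrary, so $\|R^{[n]}-r'\|$ also converges, and its limit must be
zero.

To identify $r'$, let $r^*$ again be any zero of $g$. By \eqref{eq:monotone} we have
$\pi(r')=\pi(r^*)$, so $A(r^*-r')$ is a multiple of $\one$. Then $r^*-r'$ is
orthogonal to every increment $-a_nA\T(\hat\Pi^{[n]}-\alpha)$, and hence to their sum
$r'-R^{[0]}$. By Pythagoras' theorem, $r'$ is the unique zero of $g$ nearest to
$R^{[0]}$. Theorem~\ref{thm:convergence} follows. \qed

\section{Conclusion}

For a finite product-form network with unrestricted parameters, a target in
$\mathcal{A}$ is achieved by making the vector of log-probabilities as short as
possible. The positivity of the weights $\alpha_x$ is exactly what makes
$\|\cdot\|_\alpha$ a norm.

Under conditions \eqref{eq:conditions}, the online algorithm is a gradient method
with summable errors, which explains its convergence. These conditions rest on a
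worst-case bound for the growth of the parameters, and we do not claim that they are
necessary.

\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop:schedules}}

In each case $a_n\to0$ and $\sum_n a_n=\infty$, so only $\sum_n a_n\delta_n<\infty$
needs checking.

In case (a), the expression in square brackets is at least $e^{-c_3}\delta_n$. This
is clear if $e_n\ge\delta_n$. Otherwise $e_n^2<f_n\exp(c_4S_n)$, so the exponential
term is at least $e^{-c_3}\ge e^{-c_3}\delta_n$. Since $S_{n-1}\ge1$ for large $n$,
the claim follows.

In case (b), $S_n\le\ln\ln n+O(1)$ for $n\ge2$, so
$\delta_n=O(n^{-\beta/2}(\ln n)^{c/2})$. In case (c), $S_n\le1+\ln n$, so
$\delta_n=O(n^{-(\beta-c)/2})$. In both cases $a_n=O(1/n)$, and the series
converges. \qed

\subsection*{B. Proof of Lemma~\ref{lem:moment}}

We use the standard Poisson equation method, with a one-path version of the path
argument in \cite{DS}. Let $v$ be the indicator vector of $x$ minus $\pi_x\one$.
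Then $v\ne0$, $\|v\|_\infty\le1$ and $\pi\T v=0$. By irreducibility the left kernel
of $Q$ is spanned by $\pi\T$, so $-Qh=v$ has a solution $h$. Adding a constant, we
may take $\min_y h_y=0$. Put $H=\max_y h_y>0$.

Some path of fewer than $N$ transitions with positive rates leads from a minimizer
of $h$ to a maximizer. One of these transitions increases $h$ by at least $H/N$.
Using $Q\one=0$ and $\pi\T Q=0$ to expand the square, we get
\[
\frac{\phi H^2}{2N^2}
\le\frac12\sum_{y,z}\pi_yQ_{y,z}(h_z-h_y)^2
=-\sum_y\pi_yh_y(Qh)_y
=\sum_y\pi_yh_yv_y\le H.
\]
Hence $H\le2N^2/\phi$.

For every $t\ge0$, the vector $\int_0^te^{sQ}v\,ds=h-e^{tQ}h$ has all coordinates in
$[-H,H]$, because the matrix exponential $e^{tQ}$ is stochastic. Write $X(t)$ for
the process. The Markov property gives
\begin{align*}
T^2\,\E\bigl[(\hat\Pi_x-\pi_x)^2\bigr]
&=2\,\E\int_0^Tv_{X(s)}\int_s^Tv_{X(t)}\,dt\,ds\\
&=2\int_0^T\E\Bigl[v_{X(s)}\bigl(h-e^{(T-s)Q}h\bigr)_{X(s)}\Bigr]\,ds
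\le2TH\le\frac{4N^2T}{\phi}.
\end{align*}
Dividing by $T^2$ proves the lemma. \qed

\end{document}
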